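# The Cost of Certifying Doubly Robust Covariate Shift Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Reddi, Póczos and Smola reduce the variance of importance weighting by shrinking toward the unweighted fit. Their guarantee depends on the unknown distance between the regularized source and target minimizers. We ask how small a valid data-driven bound on this distance can be when the two minimizers in fact coincide. We take the worst case over bounded kernels and labels, with small regularization $\lambda$, known weights at most $\eta$ (where $\eta\ge2$), $m$ labeled source points and $n\le m$ unlabeled target points. Put $M=m/\eta$ and multiply squared distances by $\lambda$.

For ridge regression the answer is $\min\{1,\,1/(\sqrt\lambda M)+1/(\lambda(M+n))\}$ up to constants. This can be polynomially smaller than the error of estimating the target minimizer. For the support vector machine it is $\min\{1,1/(\lambda M)\}$ up to logarithms, and up to constants when $\lambda M$ is polynomially far from one. Plain weighting already guarantees this rate, so no algorithm can reliably certify a polynomial gain over it.

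## 1. Introduction

A practitioner who holds a model trained on one population must decide how much to adjust it for another. Importance weights $\beta=dp/dq$ convert source averages into target averages. If they are as large as $\eta$, however, $m$ observations may be worth only $M=m/\eta$.

Reddi et al. (2015) address this by fitting the unweighted model first and confining the weighted fit to a ball around it. The size of the ball in their Theorems 1 and 4 is governed by

$$\nu_{\rm DR}=\tfrac12\|f_p-f_q\|^2,$$

where $f_p$ and $f_q$ minimize the regularized target and source risks. Their bounds improve on plain weighting when $\nu_{\rm DR}$ is much smaller than $\nu_p=\frac12\|f_p\|^2$. This is their Assumption 3, which we call *proximity*. They single it out as debatable and defend it from experience.

The natural way to strengthen their results is to replace $\nu_{\rm DR}$ by an upper confidence bound, which we call a *certificate*. One can always fit both models and allow for the error in each. That allowance includes the full error of the weighted fit, which the method was meant to avoid. The question is whether proximity can be confirmed more cheaply than $f_p$ can be learned.

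The answer differs for the two kernel examples of Reddi et al. With bounded kernels and labels and known weights, we obtain the following worst-case results. (1) For ridge regression we find the optimal certificate up to constants for every $n\le m$. It can be polynomially sharper than fitting $f_p$, but only if unlabeled target data are available. (2) For the support vector machine (SVM), fitting both models is optimal up to logarithms, even when both covariate distributions and $f_q$ are known. (3) The logarithms disappear when $\lambda M$ is polynomially far from one. For large $\lambda M$, the proof places an error-correcting code on the margin of the SVM. (4) The SVM lower bounds extend to data-dependent bounds on the regularized excess risk of any algorithm. Proofs are in the appendix.

### Related Work

Comparing weighted with unweighted least squares is a classical specification test in fixed dimension (White, 1980; DuMouchel & Duncan, 1983). Gogolashvili et al. (2023) study when weighting is needed in kernel regression, and Hou & Xia (2026) develop goodness-of-fit tests under covariate shift. Kato et al. (2023) and Lee & Ma (2025) analyze a different form of double robustness, which combines estimates of the density ratio and the regression function. We know of no earlier minimax result for certifying proximity of regularized minimizers.

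Our regression certificate uses the familiar fact that a squared norm is easier to estimate than a vector. This fact underlies signal detection (Ingster & Suslina, 2003), adaptive confidence balls (Robins & van der Vaart, 2006) and the estimation of learnability (Kong & Valiant, 2018). Cai & Guo (2020) use unlabeled data for a related quadratic functional.

Closest to our SVM result are Juditsky & Nemirovski (2002) and Blanchard et al. (2018). In Gaussian models, they use moment matching to show that testing positivity is as hard as estimation up to logarithms. Our first SVM family adapts their idea, and our second avoids the logarithmic loss. Codes with large dual distance are a known source of lower bounds in property testing (Ben-Sasson et al., 2005). The new step is to build the convex hull of such a code into the optimality conditions of an SVM.

## 2. Certifying Proximity

### 2.1. Problem Formulation

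An *instance* consists of a feature map $\phi$ into a separable Hilbert space, a source law $q$ and a target law $p$. We write $f(x)=\langle f,\phi(x)\rangle$ and $\Omega[f,f']=\frac12\|f-f'\|^2$. Let $f_p$ minimize

$$F_p[f]=\mathbf E_p\,\ell(y,f(x))+\lambda\Omega[f,0],$$

and define $f_q$ likewise, with the same $\lambda$. We observe $m\ge1$ labeled draws from $q$ and $n\ge0$ unlabeled draws from $p$, all independent. The quantity to be certified is

$$\Delta=\lambda\nu_{\rm DR}=\lambda\Omega[f_p,f_q].$$

**Definition 1** *A certificate is a statistic $U$ with $\Pr(U\ge\Delta)\ge0.9$ on every instance. It has resolution $r$ if $\Pr(U\le r)\ge0.9$ on every instance with $f_p=f_q$. The infimum of attainable resolutions is $r^*$.*

### 2.2. Assumptions

**Assumption 1** *The conditional law of $y$ given $x$ is the same under $p$ and $q$. The ratio $\beta=dp/dq$ is at most $\eta$, where $\eta\ge2$. The statistician knows $\beta,\eta,\phi$ and $\lambda$.*

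Knowledge of $\beta$ strengthens our lower bounds and is used by our upper bounds.

**Assumption 2** *We have $\|\phi(x)\|\le1$ and $0<\lambda\le\lambda_0$, for a small absolute constant $\lambda_0$. In regression, $|y|\le1$ and $\ell(y,v)=\frac12(y-v)^2$. For the SVM, $y\in\{\pm1\}$ and $\ell(y,v)=(1-yv)_+$.*

Both assumptions hold throughout, and $c,C$ denote positive absolute constants. Comparing each minimizer with zero gives $\lambda\nu_p\le1$ and $\Delta\le4$. All our hard instances have $\lambda\nu_p\ge1/100$, so on them $\Delta$ is within a constant factor of $\nu_{\rm DR}/\nu_p$.

### 2.3. Estimating the Distance

Suppose that on every instance $|\hat D-\sqrt\Delta|\le\epsilon$ with probability at least $0.9$. On that event, $U=\min\{4,(\hat D+\epsilon)^2\}$ satisfies

$$\Delta\le U\le2\Delta+8\min\{1,\epsilon^2\}.\tag{1}$$

We use two estimates $\hat D$.

**Plug-in estimate.** Let $\hat f_p$ and $\hat f_q$ minimize the weighted and unweighted empirical versions of $F_p$ and $F_q$. Set $\hat D^2=\lambda\Omega[\hat f_p,\hat f_q]$.

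**Cross-product estimate (regression).** Take three disjoint parts of the labeled sample, each of size $m_0=\lfloor m/3\rfloor$.

1. On parts $j=1,2$, let $\hat\mu_j$ be the average of $\beta(x)y\phi(x)$. Fit $\hat f_q$ on part 3.
2. Let $\hat\Sigma$ be the average of $\phi\otimes\phi$ over the target sample, and put $A=\hat\Sigma+\lambda\,\mathrm{Id}$.
3. Set $T=\lambda\langle A^{-1}\hat\mu_1-\hat f_q,\;A^{-1}\hat\mu_2-\hat f_q\rangle$ and $\hat D=\sqrt{T_+/2}$.

### 2.4. Examples

Our hard instances start from a finite set of *sites*, each carrying a feature vector. On pairs of a site and a label, consider the laws

$$P_\theta=(1+\langle\theta,h\rangle)P_0,\qquad \mathbf E_{P_0}h=0,\qquad|\langle\theta,h\rangle|\le1 .$$

Put $I=\mathbf E_{P_0}hh^\top$, and let $f(\theta)$ be the regularized minimizer under $P_\theta$. We speak of a *label family* if the site masses do not depend on $\theta$.

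To obtain an instance, make two copies of every site, with identical features. Set

$$p=P_\theta\text{ on copy 1},\qquad q=\tfrac1\eta\,(P_\theta\text{ on copy 1})+\big(1-\tfrac1\eta\big)(P_{-\theta/(\eta-1)}\text{ on copy 0}).\tag{2}$$

Assumption 1 holds, with $\beta=\eta$ on copy 1 and $\beta=0$ on copy 0 for every $\theta$. Merging the copies turns $q$ into $P_0$. Hence $f_p=f(\theta)$ and $f_q=f(0)$.

Below, the vectors $e_i$ are orthonormal. In R1, S1 and S2, labels are $\pm1$ and the listed sites have total mass at most $1/2$. The remaining mass $w$ goes to a site with label $1$ and a feature of length $\sqrt\lambda$ orthogonal to all the others. This site contributes $w^2/(2(1+w)^2)$ to $\lambda\nu_p$ in regression and $w^2/2$ for the SVM.

**Regression.** Family R1 has $G=\lfloor1/(2\lambda)\rfloor$ sites. Site $i$ has feature $e_i$, mass $\lambda$ and label mean $\theta_i$.

Family R2 has three sites with scalar features $\sqrt\lambda,1,0$ and labels $1,0,0$. Their masses are $\frac12$, $\lambda(1+\theta)$ and $\frac12-\lambda(1+\theta)$.

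**SVM Classification.** Family S1 has $G=\lfloor1/(4\lambda)\rfloor$ sites. Site $i$ has feature $e_i$, mass $2\lambda$ and label mean $\frac12+\theta_i$, where $|\theta_i|\le\frac12$.

Family S2 uses a standard code of Gilbert–Varshamov type.

**Lemma 1** *Let $k\ge1$ be an integer, $b=16k$ and $N=64^k$. There is a list $\mathcal C$ of $N$ vectors in $\{\pm1\}^b$ with two properties.*

1. *Any $k$ coordinates of a uniformly chosen member are independent uniform signs.*
2. *At least half of all $\sigma\in\{\pm1\}^b$ are far from $\mathcal C$, meaning that $\langle\sigma,\omega\rangle\le7b/8$ for all $\omega\in\mathcal C$.*

Fix $t>0$. The family has $G=\lfloor1/(2(b+5)\lambda)\rfloor$ mutually orthogonal blocks. Each block has a basis $e_0,\dots,e_b$, its own parameter $\theta\in\mathbb R^b$, and the sites below, where $g_\omega=(1,-\omega/\sqrt b)$.

| Site | Feature | Mass | Label mean |
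|---|---|---|---|
| $i=1,\dots,b$ | $e_i$ | $\lambda$ | $\theta_i$ |
| offset | $e_0/2$ | $4\lambda$ | $(\sqrt2-t\sqrt b)/2$ |
| $\omega\in\mathcal C$ | $g_\omega/\sqrt2$ | $\lambda/N$ | $1$ |

The sites in the last row lie exactly on the margin of $\sqrt2e_0$. Their dual variables can cancel a label bias shaped like a codeword, but cannot cancel one that is far from the code.

**Lemma 2** *Suppose $4Nt\sqrt b\le1$, and write a block of the SVM minimizer as $\sqrt2e_0+v^*$. If $\theta=0$ or $\theta\in t\mathcal C$, then $v^*=0$. If $\theta=t\sigma$ with $\sigma$ far from $\mathcal C$, then $\|v^*\|^2\ge t^2b/128$.*

## 3. Theoretical Analysis

### 3.1. A Metatheorem

All our lower bounds on $r^*$ compare two priors on a family of the form (2). Put $\kappa=8m/(\eta-1)$ for label families, so that $\kappa\le16M$. For other families, add $8n$ to $\kappa$.

**Theorem 1** *Let $\pi_0,\pi_1$ be finitely supported priors on $\theta$ satisfying the following conditions.*

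**[A]** *Under $\pi_0$, $f(\theta)=f(0)$ almost surely.*

**[B]** *Under $\pi_1$, $\lambda\Omega[f(\theta),f(0)]\ge r$ with probability at least $0.9$.*

**[C]** *One of the following holds.*

- *(C1) With $\pi=\pi_1-\pi_0$, we have $\iint\exp(\kappa\,\theta^\top I\theta')\,d\pi(\theta)\,d\pi(\theta')\le1$.*
- *(C2) The parameter splits into at most $1/(2\lambda)$ blocks, which affect disjoint sets of sites and are independent under both priors. Each block has norm at most $R$ and has the same moments of degree less than $k$ under both priors. Finally, $e\kappa\|I\|_{\rm op}R^2\le k\lambda^{2/k}$.*

*Then no certificate has resolution below $r$. This remains true if Definition 1 is restricted to the instances of the family.*

### 3.2. Theoretical Analysis for Kernel Methods

We begin with the guarantee of plain weighting, which is our benchmark.

**Lemma 3** *For either loss, $\mathbf E\,\lambda\Omega[\hat f_p,f_p]\le2/(\lambda M)$ and $\mathbf E\,\lambda\Omega[\hat f_q,f_q]\le2/(\lambda m)$. For the SVM we also have $\mathbf EF_p[\hat f_p]-F_p[f_p]\le2/(\lambda M)$.*

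By the triangle and Markov inequalities, the plug-in estimate satisfies (1) with $\epsilon^2=C/(\lambda M)$. For either loss, therefore,

$$r^*\le C\rho_{\rm fit},\qquad\rho_{\rm fit}:=\min\Big\{1,\frac1{\lambda M}\Big\}.\tag{3}$$

#### Bounds for Regression

**Theorem 2** *For regression with $0\le n\le m$, we have $c\rho\le r^*\le C\rho$, where*

$$\rho=\min\Big\{1,\ \frac1{\sqrt\lambda\,M}+\frac1{\lambda(M+n)}\Big\}.$$

*Moreover, one certificate satisfies $\Delta\le U\le2\Delta+C\rho$ with probability at least $0.9$ on every instance. In contrast, every estimator $\hat f$ has $\mathbf E\,\lambda\Omega[\hat f,f_p]\ge c\rho_{\rm fit}$ on some instance.*

#### Bounds for SVM Classification

**Theorem 3** *For the SVM and every $n$,*

$$\frac{c\,\rho_{\rm fit}}{\log^{9/2}(1/\lambda)}\le r^*\le C\rho_{\rm fit}.\tag{4}$$

*For every $\gamma\in(0,1]$ there is $c_\gamma>0$ such that*

$$r^*\ge c_\gamma\,\rho_{\rm fit}\qquad\text{whenever }\ \lambda M\le\lambda^{\gamma}\ \text{ or }\ \lambda M\ge\lambda^{-\gamma}.\tag{5}$$

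*The lower bounds hold even if $f_q$ and both covariate distributions are revealed.*

Changing the estimator or the form of its risk bound does not remove this obstacle.

**Corollary 1** *Let $r$ be the lower bound in (4), or the one in (5) when it applies. Suppose an algorithm for the SVM problem returns a predictor $\hat f$ and a number $V\ge0$ such that*

$$\Pr\big(F_p[\hat f]-F_p[f_p]\le V\big)\ge0.95$$

*on every instance. Then $\Pr(V>r/5)>0.05$ on some instance with $f_p=f_q$.*

By Lemma 3, the plain weighted SVM meets the hypothesis with the constant $V=40/(\lambda M)$.

#### Discussion on the Bounds

Reddi et al. take $n=m$. In that case, when $\lambda M\ge1$, the regression certificate improves on fitting $f_p$ by a factor of order $\min\{\eta,\lambda^{-1/2}\}$, and no larger factor is possible. When $n\le M$ the improvement is at most a constant. Unlabeled target data thus matter for certification although the weights are already known.

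For a concrete comparison, take $\eta=1/\lambda$ and $m=n=\lambda^{-7/4}$, and suppose $f_p=f_q$. For both losses the unweighted fit has error $O(\lambda^{3/4})$ on our scale. In regression, the data certify $\Delta=O(\lambda^{1/4})$. For the SVM, no certificate has resolution tending to zero.

These lower bounds concern what can be verified from data. They do not say that the doubly robust estimator is inaccurate when proximity holds. They are also worst-case statements, and a particular kernel may allow better certificates.

## 4. Conclusion

We have measured how far the guarantees for doubly robust covariate shift correction can be freed from an unverified proximity assumption. In ridge regression, the assumption can be checked with far fewer labels than the target fit requires. For the SVM, checking it is essentially as hard as doing without it. A logarithmic gap remains for the SVM when $M=\lambda^{-1+o(1)}$. We have not treated logistic loss, or upper bounds with estimated weights.

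## Appendix

## A. Metatheorem

### Proof of Theorem 1

Draw a Poisson number of source points with mean $8m$. In a label family the target sample has a fixed law and can be simulated. In other families, draw a Poisson number of target points with mean $8n$ and reveal their labels. For $j\ge1$, the Chernoff bound gives $\Pr(\mathrm{Poi}(8j)<j)\le(8e^{-7})^j<0.01$. We can therefore extract samples of the original sizes except with probability $0.02$.

The counts of the possible observations are sufficient, and they are independent Poisson variables. Under $\mathrm{Poi}(a)$, the product of the likelihood ratios of $\mathrm{Poi}(a(1+u))$ and $\mathrm{Poi}(a(1+u'))$ has mean $e^{auu'}$. Let $L_\theta$ be the likelihood ratio of all counts against $\theta=0$. Since

$$\frac1\eta+\frac{1-1/\eta}{(\eta-1)^2}=\frac1{\eta-1},$$

(2) gives $\mathbf E_0L_\theta L_{\theta'}=\exp(\kappa\theta^\top I\theta')$. By Cauchy–Schwarz, the total variation distance between the two mixtures satisfies

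$$4\,\mathrm{TV}^2\le\iint\exp(\kappa\,\theta^\top I\theta')\,d\pi(\theta)\,d\pi(\theta').\tag{6}$$

Under (C1), $\mathrm{TV}\le1/2$.

Under (C2), apply (6) to one block and expand the exponential. The terms of degree below $k$ vanish, and $\pi$ has absolute mass at most 2. With $z=\kappa\|I\|_{\rm op}R^2\le k$, we get

$$\mathrm{TV}_{\rm block}^2\le\sum_{j\ge k}\frac{z^j}{j!}\le\Big(\frac zk\Big)^ke^k\le\lambda^2 .$$

Both mixtures are products over at most $1/(2\lambda)$ blocks, so again $\mathrm{TV}\le1/2$.

Suppose $U$ has resolution $r'<r$. Consider the event that enough points were drawn and $U\le r'$. By [A], it has probability at least $0.88$ under $\pi_0$. By [B] and the validity of $U$, it has probability at most $0.2$ under $\pi_1$. This contradicts $\mathrm{TV}\le1/2$. ∎

## B. Weighted and Unweighted Estimators

### Proof of Lemma 3

Write $\beta_i=\beta(x_i)$, and note that $\mathbf E\beta_i=1$ and $\mathbf E\beta_i^2\le\eta$. The unweighted bound follows from the same arguments with $\beta=\eta=1$.

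For regression, let $S$ be the weighted empirical average of $\phi\otimes\phi$. The normal equations give

$$\hat f_p-f_p=(S+\lambda\,\mathrm{Id})^{-1}\frac1m\sum_i\big[\beta_i(y_i-f_p(x_i))\phi(x_i)-\lambda f_p\big].$$

The summands are centered. Their second moment is at most $\eta\,\mathbf E_p(y-f_p(x))^2\le\eta$, because $F_p[f_p]\le F_p[0]\le\frac12$. Hence $\mathbf E\|\hat f_p-f_p\|^2\le\eta/(\lambda^2m)$.

For the SVM we use the stability argument of Bousquet & Elisseeff (2002). Replace example $i$ by an independent copy with weight $\beta'$, and call the new minimizer $\hat f^{(i)}$. Adding the strong convexity inequalities for the two empirical objectives gives $\|\hat f^{(i)}-\hat f_p\|\le(\beta_i+\beta')/(\lambda m)$. If $\hat F$ is the empirical objective, exchangeability yields

$$\mathbf E\big(F_p[\hat f_p]-\hat F[\hat f_p]\big)=\mathbf E\,\beta_i\big[\ell(y_i,\hat f^{(i)}(x_i))-\ell(y_i,\hat f_p(x_i))\big]\le\frac{\eta+1}{\lambda m}.$$

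Finally, $\mathbf E\hat F[\hat f_p]\le F_p[f_p]$, and strong convexity gives

$$F_p[f]-F_p[f_p]\ge\lambda\Omega[f,f_p]\quad\text{for every }f.\tag{7}$$

Both SVM claims follow. ∎

## C. Bounds for Regression

### Proof of Theorem 2

**Upper bound.** If $n\le M$, then $\rho_{\rm fit}\le2\rho$ and the plug-in certificate suffices. If $M<n<1/\lambda$, then $\rho\ge\frac12$ and $U=4$ suffices. Assume now that $n\ge\max\{M,1/\lambda\}$, so that $m_0\ge m/5\ge n/5$. We use the cross-product estimate.

Let $\Sigma=\mathbf E_p\,\phi\otimes\phi$, $\mu=\mathbf E_p\,y\phi$ and $u=A^{-1}\mu-\hat f_q$. From $(\Sigma+\lambda\,\mathrm{Id})f_p=\mu$ we obtain

$$A^{-1}\mu-f_p=A^{-1}(\Sigma-\hat\Sigma)f_p .$$

The same equation gives $\mathbf E_pf_p^2\le\mathbf E_p\,yf_p$, so $\mathbf E_pf_p^2\le1$. Thus $\mathbf E\|(\Sigma-\hat\Sigma)f_p\|^2\le1/n$. Together with Lemma 3, this shows

$$\mathbf E\,\lambda\|u-(f_p-f_q)\|^2\le\frac C{\lambda n}.\tag{8}$$

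Condition on the target sample and on part 3. The vectors $\xi_j=\sqrt\lambda A^{-1}(\hat\mu_j-\mu)$ are independent and centered. Since $\mathbf E_q\beta^2y^2\phi\otimes\phi\preceq\eta\Sigma$, their covariance is at most $(\eta/m_0)W$, where $W=\lambda A^{-1}\Sigma A^{-1}$. Put $a=\sqrt\lambda\|u\|$ and $\tau=(\eta/m_0)\|W\|_{\rm HS}$. Then

$$T-a^2=\langle\sqrt\lambda u,\xi_1+\xi_2\rangle+\langle\xi_1,\xi_2\rangle$$

has conditional second moment at most $2a^2\tau+\tau^2$. With probability at least $0.99$, therefore, $|T-a^2|\le10(a\sqrt{2\tau}+\tau)$. Treating the cases $a\ge\sqrt\tau$ and $a<\sqrt\tau$ separately, on this event we have

$$|\sqrt{T_+}-a|\le25\sqrt\tau.\tag{9}$$

To bound $\tau$, write

$$\|W\|_{\rm HS}\le\|\lambda A^{-1}\hat\Sigma A^{-1}\|_{\rm HS}+\|\Sigma-\hat\Sigma\|_{\rm HS}/\lambda .$$

An eigenvalue $\zeta$ of $\hat\Sigma$ contributes $\lambda^2\zeta^2/(\zeta+\lambda)^4\le\zeta/\lambda$ to the square of the first term. As $\operatorname{tr}\hat\Sigma\le1$, that term is at most $\lambda^{-1/2}$. The second term has mean at most $1/(\lambda\sqrt n)\le\lambda^{-1/2}$. Hence $\mathbf E\tau\le10/(\sqrt\lambda M)$.

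Apply Markov's inequality to $\tau$ and to (8), and combine with (9). This gives (1) with $\epsilon^2=C/(\sqrt\lambda M)+C/(\lambda n)$. Since $n\ge M$, the upper bound follows.

**Lower bound, first term.** In the label family R1, $I=\lambda\,\mathrm{Id}$ and $f(\theta)_i=\theta_i/2$. Take $\pi_0=\delta_0$ and $\pi_1$ uniform on $\{\pm t\}^G$, with $t^2=\min\{1,1/(16\sqrt\lambda M)\}$. The integral in (C1) equals

$$\cosh(\kappa\lambda t^2)^G-1\le\exp(64\lambda M^2t^4)-1\le1.$$

Under $\pi_1$ we have $\Delta=\lambda Gt^2/8\ge t^2/32$. Theorem 1 gives $r^*\ge t^2/32$.

**Lower bound, second term.** In R2,

$$f(\theta)=\frac{\lambda^{-1/2}}{5+2\theta},\qquad I=\lambda+\frac{\lambda^2}{1/2-\lambda}\le2\lambda,\qquad\kappa\le16(M+n).$$

Take $\pi_0=\delta_0$ and $\pi_1=\delta_t$, with $t^2=\min\{1,1/(64\lambda(M+n))\}$. The integral in (C1) is at most $e^{1/2}-1$. Under $\pi_1$ we have $\Delta\ge\frac12(2t/35)^2$. Theorem 1 gives $r^*\ge ct^2$, and the two lower bounds together give $r^*\ge c\rho$.

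**Estimation.** Use R1 with the uniform prior on $\{\pm t\}^G$, now with $t^2=\min\{1,1/(128\lambda M)\}$. In the Poisson experiment, different coordinates are independent. By (6), the laws for $\theta_i=\pm t$ satisfy $\mathrm{TV}^2\le\sinh(\kappa\lambda t^2)\le1/4$. Every guess of the sign of $\theta_i$ therefore errs with probability at least $1/4$, and with probability at least $0.24$ at the original sample size. A wrong sign in $\hat f$ costs $t^2/4$ in squared distance. The Bayes risk is thus at least $0.03\,\lambda Gt^2\ge c\rho_{\rm fit}$. ∎

## D. Bounds for SVM Classification

At a site with label mean $a$, a prediction $v\in[-1,1]$ has expected hinge loss $1-av$. We use this repeatedly.

### Proof of Lemma 1

Choose $u_1,\dots,u_b\in\mathbb F_2^{6k}$ in turn, each avoiding all sums of at most $k-1$ earlier vectors. This is possible because there are at most $(eb/k)^k=(16e)^k<64^k$ such sums. Any $k$ of the chosen vectors are linearly independent. The list of vectors $((-1)^{\langle z,u_i\rangle})_{i\le b}$, indexed by $z\in\mathbb F_2^{6k}$, therefore has the first property.

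By Hoeffding's inequality and a union bound, a uniform $\sigma$ fails to be far with probability at most $Ne^{-49b/128}=(64e^{-49/8})^k<\frac12$. ∎

### Proof of Lemma 2

The objective separates over blocks. Evaluate one block at $\sqrt2e_0+v$ with $\|v\|\le\frac12$. The predictions at the first two kinds of site lie in $[-1,1]$. Up to an additive constant, the block objective divided by $\lambda$ is therefore

$$\frac12\|v-a\|^2+\frac1{\sqrt2N}\sum_{\omega\in\mathcal C}\big(-\langle v,g_\omega\rangle\big)_+,\qquad a=(-t\sqrt b,\ \theta).\tag{10}$$

Let $\bar v$ be the projection of $a$ onto the cone $K=\{v:\langle v,g_\omega\rangle\ge0\text{ for all }\omega\in\mathcal C\}$. It is characterized by

$$\bar v\in K,\qquad\bar v=a+\sum_\omega\alpha_\omega g_\omega,\qquad\alpha_\omega\ge0,\qquad\alpha_\omega\langle\bar v,g_\omega\rangle=0.\tag{11}$$

In every case of the lemma, $\|\bar v\|\le\|a\|\le t\sqrt{2b}<\frac12$. The $e_0$ coordinate of (11) gives

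$$\sum_\omega\alpha_\omega=\bar v_0+t\sqrt b\le(1+\sqrt2)\,t\sqrt b\le\frac1{\sqrt2N}.$$

So each $-\alpha_\omega g_\omega$ is a subgradient at $\bar v$ of the corresponding hinge term in (10), and $\bar v$ minimizes (10). The true block objective is convex and agrees with (10) near $\bar v$. Hence $v^*=\bar v$.

If $\theta=t\omega$ with $\omega\in\mathcal C$, then $a=-t\sqrt b\,g_\omega$. If $\theta=0$, then $a=-(t\sqrt b/N)\sum_\omega g_\omega$, because the codewords average to zero. In both cases (11) holds with $\bar v=0$.

If $\theta=t\sigma$ with $\sigma$ far from $\mathcal C$, then $u=(7\sqrt b/8,\ \sigma)$ belongs to $K$ and $\|u\|^2\le2b$. By (11), $\langle\bar v,u\rangle\ge\langle a,u\rangle=tb/8$. Cauchy–Schwarz gives $\|\bar v\|^2\ge t^2b/128$. ∎

### Proof of Theorem 3

The upper bound is (3). Both S1 and S2 are label families, so $f_q$ and the covariate distributions are fixed within each, and revealing them changes nothing. Put $s=\lambda M$ and $\Lambda=\log(1/\lambda)$.

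**Family S1.** Here $h_i=y/(1+y/2)$ at site $i$ and is zero elsewhere, so $I=\frac83\lambda\,\mathrm{Id}$. The objective of coordinate $i$, divided by $\lambda$, equals $\frac12v^2-(1+2\theta_i)v+2$ on $[-1,1]$ and increases for $v\ge1$. Thus $f(\theta)_i=\min\{1,1+2\theta_i\}$.

Fix an integer $1\le k\le\lceil\Lambda\rceil$ and set

$$t^2=\frac{\min\{1,\lambda^{2/k}/s\}}{128\,k^4}.$$

Let $J+k$ be binomial with parameters $2k$ and $\frac12$. Draw the coordinates $\theta_i$ independently as $t(J^2-1)$, with $J$ conditioned to be odd under $\pi_0$ and even under $\pi_1$. Then $|\theta_i|\le R:=tk^2\le\frac12$.

Under $\pi_0$ every $\theta_i$ is nonnegative, which gives [A].

The finite difference identity gives $\mathbf E(-1)^JQ(J)=0$ for every polynomial $Q$ of degree less than $2k$. The moments of $\theta_i$ of degree less than $k$ therefore agree under the two priors. Also $e\kappa\|I\|_{\rm op}R^2\le117\,st^2k^4\le\lambda^{2/k}$, which gives (C2).

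Under $\pi_1$, each $\theta_i$ equals $-t$ with probability $2\binom{2k}k4^{-k}\ge k^{-1/2}$. For small $\lambda_0$ we have $G\ge40\sqrt k$. By Chebyshev's inequality, with probability at least $0.9$ there are at least $G/(2\sqrt k)$ such coordinates. Each adds $2\lambda t^2$ to $\Delta$, which gives [B]. Theorem 1 yields

$$r^*\ge c\,k^{-9/2}\min\{1,\lambda^{2/k}/s\}.\tag{12}$$

For $k=\lceil\Lambda\rceil$ we have $\lambda^{2/k}\ge e^{-2}$, and (4) follows. If $s\le\lambda^\gamma$, take $k=\min\{\lceil2/\gamma\rceil,\lceil\Lambda\rceil\}$. Then $\lambda^{2/k}/s\ge e^{-2}$, and (12) gives the first case of (5).

**Family S2.** Suppose $s\ge\lambda^{-\gamma}$. If $\Lambda<9/\gamma$, then (4) already implies (5). Otherwise set

$$k=\lfloor\gamma\Lambda/9\rfloor\ge\gamma\Lambda/18,\qquad t^2=\frac{\lambda^{2/k}}{700\,s}.$$

Lemma 2 applies, because

$$(4Nt\sqrt b)^2=256\,k\,4096^k\,t^2\le e^{9k}/s\le1 .$$

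Draw the block parameters independently, uniformly from $t\mathcal C$ under $\pi_0$ and uniformly from $\{\pm t\}^b$ under $\pi_1$. Lemma 2 gives [A].

By Lemma 1, the block moments agree up to degree $k$. We have $I=\lambda\,\mathrm{Id}$ and $R^2=16kt^2$. Hence $e\kappa\|I\|_{\rm op}R^2\le256e\,skt^2\le k\lambda^{2/k}$, which gives (C2).

Since $b\le2\Lambda$, for small $\lambda_0$ we have $G\ge40$ and $\lambda Gb\ge1/8$. Under $\pi_1$, Lemma 1 and Chebyshev's inequality show that at least $G/4$ blocks are far from the code, with probability at least $0.9$. On that event Lemma 2 gives

$$\Delta\ge\frac\lambda2\cdot\frac G4\cdot\frac{t^2b}{128}\ge ct^2\ge\frac{c\,e^{-36/\gamma}}{700\,s}.$$

This is [B], and Theorem 1 gives the second case of (5). ∎

### Proof of Corollary 1

Suppose instead that $V\le r/5$ with probability at least $0.95$ whenever $f_p=f_q$. On the family that gives the lower bound $r$, the function $f_q=f(0)$ is known. Define

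$$U=\Big(\sqrt V+\sqrt{\lambda\Omega[\hat f,f(0)]}\Big)^2 .$$

By (7), $\lambda\Omega[\hat f,f_p]\le V$ with probability at least $0.95$. On that event the triangle inequality gives $U\ge\Delta$, and if $f_p=f_q$ we also have $U\le4V$. So $U$ is a certificate on the family with resolution $4r/5$, contradicting Theorem 1. ∎
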